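\documentclass[reqno]{amsart}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{abstract}
This paper develops a dissipativity theory for networks of finite Markov decision processes and uses it to bound the error of compositional abstractions. The storage functions act on perturbations of the probability distribution of one subsystem, rather than on pairs of trajectories.
In the first part, we show that the usual compositional matrix inequality makes the Bellman operator of the network contract a one-sided discrete slope. This requires independent noises, regular subsystems, and that one local step has a sufficiently small effect on the rest of the network. If the local transition laws are accurate to order $\psi$, then every centralized policy of the abstraction is matched by a policy of the concrete network, and conversely. The quantized inputs agree, and the expected state error, averaged over the subsystems, is $O(\psi)$ at every time, uniformly in the size of the network.
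In the second part, we verify the conditions for two classes of systems with Gaussian noise and smooth dependence on the internal input. The first has bounded, possibly discontinuous and unstable local dynamics, and a coupling matrix of small spectral norm. The second consists of smooth, differentially dissipative systems on a fine grid, with no smallness condition on the coupling.
Finally, we exhibit large relay networks whose grid abstractions have error $O(\delta)$ in the above sense, while every step-by-step coupling, and hence every stochastic simulation function, gives an error that does not vanish with the grid size $\delta$.
\end{abstract}

\title[A Dissipativity Theory for Networks of Finite Markov Decision Processes]{A Dissipativity Theory for Networks of Finite Markov Decision Processes, with Abstraction Bounds beyond Simulation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

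\maketitle

\section{Introduction}

A network of stochastic control systems is usually too large to be discretized as a whole. Compositional methods replace each subsystem by a finite Markov decision process (MDP) and connect these finite models in the same way as the original ones. The main difficulty is to show that small local errors stay small after they have circulated through the network for a long time, under a controller that may react to the entire state.

Lavaei, Soudjani and Zamani \cite{LSZ18} addressed this difficulty with dissipativity theory. They drive a subsystem and its abstraction with the same noise, bound the gap between the two by a storage function, and cancel the supply rates through a matrix inequality on the coupling matrix $M$. This inequality takes the signs of the couplings into account, and it can hold for any number of subsystems. Its use, however, requires each subsystem to be incrementally passivable, so that trajectories with a common noise can be made to approach each other. Relays, thermostats and other subsystems with discrete behaviour generally lack this property. Even under it, the bound of \cite{LSZ18} for finite abstractions deteriorates with the horizon.

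Much of the subsequent work, surveyed in \cite{LSAZ22}, also couples the two models one transition at a time. This is true of approximate probabilistic relations \cite{HSA17}, their compositional versions \cite{LSZ21}, and the recent compositional bisimulations of \cite{SBS26}, which assume incremental stability in a moment sense. The classical Lipschitz estimates for value functions \cite{Hin05} rest on a Wasserstein bound for one transition, which amounts to such a coupling. Abstractions by dynamic Bayesian networks \cite{SAM15} need no stability, but their errors are summed over subsystems and time; see \cite{NMSA26} for recent work on factored abstractions. For finite subsystems without control, the conditions of Vaserstein and Dobrushin \cite{Vas69,Dob70} and their matrix-norm versions \cite{DGJ09} give bounds that are uniform in time. They use the absolute values of the influences, which for $N$ subsystems can overstate the gain by a factor of order $\sqrt N$. Conditions on the spectral norm of a signed interaction are known for Gibbs measures and their Glauber dynamics \cite{BB19,EKZ22,AJK24}. They do not cover controlled networks.

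We give a dissipativity theory for the finite MDPs themselves, in which no coupling of trajectories appears. Each subsystem is required to dissipate perturbations of its probability distribution, and the compositional matrix inequality is that of \cite{LSZ18}. We assume independent noises and local regularity. We also assume that the size of a local step, multiplied by the largest column norm of $M$, is below an explicit threshold that does not depend on $N$. Under these conditions, the Bellman operator of the network contracts a one-sided slope at a rate independent of $N$ (Theorem~\ref{thm:contraction}). If the local transition laws are approximated accurately, the abstraction is then approximately sound and complete for all centralized, history-dependent policies over the infinite horizon (Theorem~\ref{thm:policies}). An optimal abstract policy for a Lipschitz objective can be applied directly to the quantized state (Theorem~\ref{thm:values}).

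We then construct abstractions that meet these conditions for two classes of systems with Gaussian noise. In the first class the local dynamics need only be bounded in the state and accurately quantized, and $\|M\|$ must be below a constant determined by the local data (Theorem~\ref{thm:general}). The second class consists of smooth, differentially dissipative systems, for which $\|M\|$ may be large (Theorem~\ref{thm:smooth}). In both, the resolution needed for a given error is independent of $N$ and of the horizon. The case study shows that the first result is out of reach of step-by-step couplings. On a relay network to which it applies, every such coupling ends up with a fixed fraction of the subsystems in the wrong state, however fine the grid is, once $N$ is large (Theorem~\ref{thm:separation}). To our knowledge, no earlier abstraction bound that is uniform in $N$ and in time covers such networks.

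Our errors are averages over the subsystems. They do not bound the probability that all subsystems are accurate simultaneously, and we do not reduce the cost of solving the finite network. Several ingredients are borrowed. Dissipation inequalities for linearized dynamics appear in \cite{FS13}, and gradient contraction goes back to Bakry and \'Emery \cite{BE85}. One-sided differences are a standard way of treating maxima in concentration theory \cite{BLM13}, and our distance between trajectory laws is modelled on Marton's \cite{Mar96}.

\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. On a finite set, $\one_z$ is the unit mass at $z$, and $\mu(g):=\sum_y\mu(y)g(y)$. For a probability vector $p$ and a signed measure $\mu$ of total mass zero, let
\[
\chi_p(\mu):=\Big(\sum_y\mu(y)^2/p(y)\Big)^{1/2},
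\]
where $0/0=0$, and the value is infinite unless $\mu\ll p$. This is the smallest constant such that $|\mu(g)|\le\chi_p(\mu)\Var_p(g)^{1/2}$ for all $g$. Under a product measure, $\E_i$ and $\Var_i$ act on coordinate $i$ alone. The Efron--Stein inequality states that $\Var(J)\le\sum_i\E\Var_i(J)$ \cite{BLM13}.

\subsection{Interconnected Stochastic Control Systems}
Consider $N$ subsystems
\begin{equation}\label{eq:system}
\Sigma_i:\quad x_i(k+1)=f_i(x_i(k),\nu_i(k),w_i(k),\varsigma_i(k)),\qquad k\in\N.
\end{equation}
The state $x_i$ and the external input $\nu_i$ belong to Borel spaces $X_i$ and $U_i$. The internal input $w_i$ and the internal output $h_i(x_i)$ belong to Euclidean spaces. All maps are measurable. The noises $\varsigma_i(k)$ are independent over $i$ and $k$, and identically distributed in $k$. The network $\Sigma$ is obtained by setting
\[
w=Mh(x),\qquad h(x):=[h_1(x_1);\ldots;h_N(x_N)].
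\]
We assume that the diagonal blocks $M_{ii}$ vanish, since a self-loop can be included in $f_i$. We denote by $c_M\le\|M\|$ the largest norm of a block column of $M$.

The initial state $x(0)$ is fixed. Joint inputs are restricted to a Borel set $\mathsf U\subseteq\prod_iU_i$, which may express a shared budget. A \emph{policy} selects $\nu(k)\in\mathsf U$ as a measurable function of $x(0),\ldots,x(k)$ and of a random seed independent of the noise.

\subsection{Finite Markov Decision Processes}
As in \cite[Algorithm 1]{LSZ18}, partition $X_i$ and $U_i$ into finitely many cells and select a representative point in each. These points form the sets $\hat X_i$ and $\hat U_i$. The map $\Pi$ sends a state or an input to its representative, and acts componentwise on tuples. We require $\hat{\mathsf U}:=\Pi(\mathsf U)\subseteq\mathsf U$. The finite MDP $\widehat\Sigma_i$ has output map $h_i$ and transition probabilities
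\[
\hat T_i(y\,|\,z,\nu,w):=\PP\{\Pi f_i(z,\nu,w,\varsigma_i(0))=y\},\qquad z,y\in\hat X_i,\ \nu\in\hat U_i.
\]
Internal inputs are not quantized. Only finitely many of their values occur in the network, as in \cite[Remark 4.4]{LSZ18}.

The finite network $\widehat\Sigma$ has state set $\hat X:=\prod_i\hat X_i$, input set $\hat{\mathsf U}$, initial state $z(0)=\Pi x(0)$, and transition operators
\[
P_\nu J(z):=\sum_{y\in\hat X}J(y)\prod_{i=1}^N\hat T_i\big(y_i\,|\,z_i,\nu_i,(Mh(z))_i\big).
\]
Its policies are defined in the same way as those of $\Sigma$. Any of them can be applied to $\Sigma$ by feeding it the quantized states $\Pi x(k)$.

\section{Variational Storage Functions}

In this section we consider a single finite MDP and omit the index $i$. Assign to each state $z$ a set $\mathcal N(z)$ of other states, called its neighbours. A \emph{perturbation at $z$} is a signed measure
\begin{equation}\label{eq:perturbation}
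\mu=\sum_{s\in\mathcal N(z)}a_s(\one_z-\one_s),\qquad a_s\ge0.
\end{equation}
Let $\mu\mapsto\|\mu\|_z$ be a continuous, positively homogeneous function on these perturbations that is positive for $\mu\neq0$. It defines the \emph{slope} of a function $g$ at $z$,
\[
|\nabla g|(z):=\max\{\mu(g):\ \|\mu\|_z\le1\}.
\]
After a transition, a perturbation is spread over many states. For a probability vector $p$ and any signed measure $\mu$ of mass zero, we therefore let $\|\mu\|_p\in[0,\infty]$ be the smallest constant such that
\begin{equation}\label{eq:dual}
\mu(g)\le\|\mu\|_p\;p\big(|\nabla g|^2\big)^{1/2}\qquad\text{for all }g.
\end{equation}
This quantity is subadditive and positively homogeneous in $\mu$.

Suppose that $\hat T$ is differentiable in $w$. A perturbation $\mu$ at $z$ and a perturbation $v$ of the internal input change the next-state distribution, to first order, by
\begin{equation}\label{eq:variational}
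\mu^+:=\sum_s\mu(s)\,\hat T(\cdot\,|\,s,\nu,w)+\partial_w\hat T(\cdot\,|\,z,\nu,w)\,v.
\end{equation}

\begin{definition}\label{def:storage}
The function $\|\mu\|_z^2$ is a \emph{variational storage function} with rate $\kappa\in[0,1)$ and symmetric supply matrix $\bar X$ if, for all $z,\nu,w,v$ and all perturbations $\mu$ at $z$,
\begin{equation}\label{eq:dissipation}
\|\mu^+\|_p^2\le\kappa\|\mu\|_z^2+
\begin{bmatrix}v\\ \mu(h)\end{bmatrix}^T
\underbrace{\begin{bmatrix}\bar X^{11}&\bar X^{12}\\ \bar X^{21}&\bar X^{22}\end{bmatrix}}_{\bar X}
\begin{bmatrix}v\\ \mu(h)\end{bmatrix},
\qquad p:=\hat T(\cdot\,|\,z,\nu,w).
\end{equation}
\end{definition}

\begin{remark}
Inequality \eqref{eq:dissipation} involves only one subsystem, and it has no additive discretization term. The supply rate sees the signed mean $\mu(h)$ of the output perturbation, so contributions of different subsystems can cancel. The sign restriction in \eqref{eq:perturbation} makes the slope one-sided. This is what will allow us to maximize over inputs.
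\end{remark}

The next assumption controls the terms that \eqref{eq:variational} neglects. The parameter $\Delta$ is the size of a step between neighbours.

\begin{assumption}\label{as:regular}
There are constants $L\ge1$ and $\Delta>0$ such that the internal input and output have dimension at most $L$, and the following hold for all $z,\nu,w$, with $p=\hat T(\cdot\,|\,z,\nu,w)$.
\begin{itemize}
\item[(R1)] Every perturbation \eqref{eq:perturbation} satisfies $\Delta\sum_sa_s\le L\|\mu\|_z$. For $s\in\mathcal N(z)$,
\[
|h(s)-h(z)|\le L\Delta,\qquad \chi_p\big(\hat T(\cdot\,|\,s,\nu,w)-p\big)\le L\Delta.
\]
\item[(R2)] $\Var_p(g)\le L^2\,p(|\nabla g|^2)$ for all $g$.
\item[(R3)] For $|v|\le1$ and $p_v:=\hat T(\cdot\,|\,z,\nu,w+v)$,
\[
\chi_p(p_v-p)\le L|v|,\qquad \chi_p\big(p_v-p-\partial_w\hat T(\cdot\,|\,z,\nu,w)v\big)\le L|v|^2.
\]
\end{itemize}
\end{assumption}

Scaling $v$ to zero in (R3) gives $\chi_p(\partial_w\hat T\,v)\le L|v|$ for every $v$.

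\section{Compositional Abstractions for Interconnected Systems}

\subsection{Interconnected Finite Markov Decision Processes}

For $J:\hat X\to\R$, let $|\nabla_iJ|(z)$ be the slope of $J$ in coordinate $i$, with the other coordinates fixed. Set
\[
|\nabla J|^2:=\sum_{i=1}^N|\nabla_iJ|^2,\qquad \|\nabla J\|_\infty:=\max_z|\nabla J|(z).
\]
Given supply matrices $\bar X_i$, let $\bar X_{cmp}$ be the $2\times2$ block matrix whose $(l,m)$ block is $\mathsf{diag}(\bar X_1^{lm},\ldots,\bar X_N^{lm})$. Weights on the subsystems can be absorbed into their storage functions. The following theorem is the main result of the paper.

\begin{theorem}\label{thm:contraction}
Suppose that each $\widehat\Sigma_i$ has a variational storage function with rate $\kappa$ and supply matrix $\bar X_i$, and satisfies Assumption~\ref{as:regular} with common constants $L,\Delta$. Suppose also that
\begin{gather}
\begin{bmatrix}M\\ I\end{bmatrix}^T\bar X_{cmp}\begin{bmatrix}M\\ I\end{bmatrix}\preceq0,\label{eq:LMI}\\
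\rho:=\sqrt\kappa+L^6\Delta\,c_M\,(2+3\|M\|)<1.\label{eq:rho}
\end{gather}
Then, for every $J:\hat X\to\R$ and $\nu\in\hat{\mathsf U}$,
\begin{equation}\label{eq:gradient}
|\nabla P_\nu J|^2\le\rho^2\,P_\nu\big(|\nabla J|^2\big).
\end{equation}
Moreover, for every reward $r$, the Bellman operator $\mathfrak BJ:=\max_{\nu\in\hat{\mathsf U}}\{r(\cdot,\nu)+P_\nu J\}$ satisfies
\begin{equation}\label{eq:bellman}
\|\nabla\mathfrak BJ\|_\infty\le\max_\nu\|\nabla r(\cdot,\nu)\|_\infty+\rho\|\nabla J\|_\infty.
\end{equation}
\end{theorem}

\begin{proof}
Fix $z$ and $\nu$, and write $P=P_\nu$, $w=Mh(z)$ and $p_i=\hat T_i(\cdot\,|\,z_i,\nu_i,w_i)$. Expectations and $L^2$ norms refer to $y\sim\prod_ip_i$. Put
\[
G_i^2:=\E|\nabla_iJ|^2,\qquad G^2:=\sum_iG_i^2,\qquad \eta:=L^2\Delta c_M.
\]
Condition \eqref{eq:rho} gives $\eta\le1$. By (R2) and the Efron--Stein inequality,
\begin{equation}\label{eq:var}
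\Var(J)\le L^2G^2.
\end{equation}

For $\alpha=(j,s)$ with $s\in\mathcal N(z_j)$, let $z^\alpha$ be $z$ with its $j$th coordinate replaced by $s$. Take perturbations $\mu_j$ at $z_j$, with coefficients $a_\alpha\ge0$, such that $\sum_j\|\mu_j\|_{z_j}^2\le1$. The slope $|\nabla PJ|(z)$ is the maximum over such families of
\[
S:=\sum_\alpha a_\alpha\big(PJ(z)-PJ(z^\alpha)\big).
\]
It thus suffices to prove $S\le\rho G$. By (R1), the vector $A$ with entries $A_j:=\sum_sa_{(j,s)}$ satisfies $|A|\le L/\Delta$.

\emph{Step 1: expansion of the transition law.}
Passing from $z$ to $z^\alpha$ changes $w_i$ by $v_{i\alpha}:=M_{ij}(h_j(s)-h_j(z_j))$. We have $v_{j\alpha}=0$ and $\sum_i|v_{i\alpha}|^2\le(c_ML\Delta)^2\le1$. Define mean-zero functions $u_{i\alpha}$ of $y_i$ and $\bar u_\alpha$ of $y_j$ by
\[
\hat T_i(\cdot\,|\,z_i,\nu_i,w_i+v_{i\alpha})=(1+u_{i\alpha})p_i,\qquad
\hat T_j(\cdot\,|\,s,\nu_j,w_j)=(1+\bar u_\alpha)p_j.
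\]
Split $u_{i\alpha}=u'_{i\alpha}+u''_{i\alpha}$, where $u'_{i\alpha}p_i=\partial_w\hat T_i\,v_{i\alpha}$. Let
\[
\Lambda_\alpha:=\prod_i(1+u_{i\alpha}),\qquad H_\alpha:=\Lambda_\alpha-1-\sum_iu_{i\alpha}.
\]
Since $u_{j\alpha}=0$, we have $PJ(z^\alpha)=\E[J(1+\bar u_\alpha)\Lambda_\alpha]$. Hence $S=S_1+S_2+S_3+S_4$, where
\begin{align*}
S_1&:=-\sum_\alpha a_\alpha\E\Big[J\Big(\bar u_\alpha+\sum_iu'_{i\alpha}\Big)\Big],&
S_2&:=-\sum_\alpha a_\alpha\E\Big[J\sum_iu''_{i\alpha}\Big],\\
S_3&:=-\sum_\alpha a_\alpha\E[JH_\alpha],&
S_4&:=-\sum_\alpha a_\alpha\E[J\bar u_\alpha(\Lambda_\alpha-1)].
\end{align*}

\emph{Step 2: the linear term.}
Let $o:=[\mu_1(h_1);\ldots;\mu_N(h_N)]$ and $v:=Mo$, so that $v_i=-\sum_\alpha a_\alpha v_{i\alpha}$. Let $\mu_i^+$ be given by \eqref{eq:variational} for the pair $(\mu_i,v_i)$. Then $S_1=\sum_i\E[\mu_i^+(J)]$, where $\mu_i^+$ acts on coordinate $i$. Summing \eqref{eq:dissipation} and using \eqref{eq:LMI}, we get $\sum_i\|\mu_i^+\|_{p_i}^2\le\kappa$. By \eqref{eq:dual} and the Cauchy--Schwarz inequality,
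\[
S_1\le\sum_i\|\mu_i^+\|_{p_i}G_i\le\sqrt\kappa\,G.
\]

\emph{Step 3: almost orthogonality.}
Regard $u_\alpha:=(u_{i\alpha})_i$, and likewise $u'_\alpha$ and $u''_\alpha$, as vectors in the Euclidean space $\bigoplus_iL^2(p_i)$. By (R3), $|u_\alpha|\le\eta$. Let $\omega_\alpha$ be arbitrary real numbers, and put $\Omega_j:=\sum_s|\omega_{(j,s)}|$. Because $u'_\alpha$ is linear in $h_j(s)-h_j(z_j)$, (R1) and (R3) give
\[
\Big|\sum_\alpha\omega_\alpha u'_\alpha\Big|\le L^2\Delta\|M\|\,|\Omega|.
\]
Next, consider the matrix $B_{ij}:=\|M_{ij}\|^2$. Comparing with Frobenius norms, its row sums are at most $L\|M\|^2$ and its column sums are at most $Lc_M^2$. Hence $\|B\|\le Lc_M\|M\|$. Since $\|u''_{i\alpha}\|_2\le L^3\Delta^2B_{ij}$, it follows that
\begin{equation}\label{eq:second}
\Big|\sum_\alpha\omega_\alpha u''_\alpha\Big|\le L^3\Delta^2|B\Omega|\le\eta L^2\Delta\|M\|\,|\Omega|.
\end{equation}
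Thus $|\sum_\alpha\omega_\alpha u_\alpha|\le K|\Omega|$ with $K:=2L^2\Delta\|M\|$.

Now let $Y_\alpha$ be vectors in any Euclidean space, with $|Y_\alpha|\le Y$. Apply the last inequality with $\omega_\alpha=a_\alpha Y_{\alpha,m}$ for each coordinate $m$, and then use the Cauchy--Schwarz inequality in $s$. This gives
\begin{equation}\label{eq:tensor}
\Big|\sum_\alpha a_\alpha u_\alpha\otimes Y_\alpha\Big|^2
\le K^2\sum_jA_j\sum_sa_{(j,s)}|Y_{(j,s)}|^2
\le\big(2L^3\|M\|\,Y\big)^2.
\end{equation}

\emph{Step 4: the remainders.}
Mean-zero functions of different coordinates are orthogonal. Therefore \eqref{eq:second} with $\omega=a$, together with \eqref{eq:var}, gives $|S_2|\le L^4\|M\|\eta\,G$.

The function $H_\alpha$ is the sum of the products $u_{i_1\alpha}\cdots u_{i_n\alpha}$ over $n\ge2$ and $i_1<\cdots<i_n$. Products over different index sets are orthogonal, and each set of size $n$ occurs $n!$ times among the components of $u_\alpha^{\otimes n}$. Using \eqref{eq:tensor} with $Y_\alpha=u_\alpha^{\otimes(n-1)}$, we obtain
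\[
\Big\|\sum_\alpha a_\alpha H_\alpha\Big\|_2^2
\le\sum_{n\ge2}\frac1{n!}\Big|\sum_\alpha a_\alpha u_\alpha^{\otimes n}\Big|^2
\le\big(2L^3\|M\|\big)^2\sum_{n\ge2}\frac{\eta^{2(n-1)}}{n!}
\le\big(2L^3\|M\|\eta\big)^2.
\]
As $\E H_\alpha=0$, \eqref{eq:var} yields $|S_3|\le2L^4\|M\|\eta\,G$.

Finally, $\Lambda_\alpha$ does not depend on $y_j$, and $\|\Lambda_\alpha-1\|_2^2\le e^{\eta^2}-1\le4\eta^2$. By (R1) and (R2), $\|\E_j[J\bar u_\alpha]\|_2\le L^2\Delta G_j$. Hence
\[
|S_4|\le2\eta L^2\Delta\sum_jA_jG_j\le2L^3\eta\,G.
\]
Adding the four bounds gives $S\le\rho G$, which proves \eqref{eq:gradient}.

\emph{Step 5: maximization.}
Let $\nu$ attain the maximum in $\mathfrak BJ(z)$, and put $Q:=r(\cdot,\nu)+P_\nu J$. Then $\mathfrak BJ(z)-\mathfrak BJ(z^\alpha)\le Q(z)-Q(z^\alpha)$ for every $\alpha$. Since the coefficients $a_\alpha$ are nonnegative, $|\nabla\mathfrak BJ|(z)\le|\nabla Q|(z)$. The slope is subadditive, so \eqref{eq:bellman} follows from \eqref{eq:gradient}.
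\end{proof}

\begin{remark}
Condition \eqref{eq:LMI} is the familiar compositional inequality \cite{AMP16,LSZ18}. For $\|M\|$ bounded, the additional condition \eqref{eq:rho} holds if the local steps are small, or if each column of $M$ is small. Neither condition involves the absolute row or column sums of $M$. We have not optimized the constants.
\end{remark}

\subsection{Compositional Abstractions}

We now compare $\widehat\Sigma$ with $\Sigma$. Two probability vectors on $\hat X_i$ are called \emph{$\psi_i$-close} if they are the endpoints of a $C^1$ curve $(p_t)_{t\in[0,1]}$ of probability vectors such that
\[
|\dot p_t(g)|\le\psi_i\,p_t\big(|\nabla g|^2\big)^{1/2}\qquad\text{for all }g\text{ and }t.
\]

\begin{assumption}\label{as:accurate}
For all $x\in\prod_iX_i$ and $\nu\in\mathsf U$, the law of $\Pi f_i(x_i,\nu_i,(Mh(x))_i,\varsigma_i(0))$ satisfies the inequality in (R2) and is $\psi_i$-close to $\hat T_i(\cdot\,|\,\Pi x_i,\Pi\nu_i,(Mh(\Pi x))_i)$. The numbers $\psi_i$ may depend on $x$ and $\nu$, and they satisfy $\sum_i\psi_i^2\le N\psi^2$ for a constant $\psi$.
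\end{assumption}

For the rest of this section, the hypotheses of Theorem~\ref{thm:contraction} and Assumption~\ref{as:accurate} are in force. Let $\dd_i$ be any metric on $\hat X_i$ in which neighbours are at distance at most $\Delta$, and set
\begin{equation}\label{eq:eps}
\varepsilon:=\frac{L\psi}{1-\rho}.
\end{equation}
Fix a horizon $T_d$. Let $F$ be a function of the abstract states $z(1),\ldots,z(T_d)$ and inputs $\hat\nu(0),\ldots,\hat\nu(T_d-1)$. Given vectors $\theta_k\in\R^N_{\ge0}$, we call $F$ \emph{$\theta$-Lipschitz} if it is $\theta_{ki}$-Lipschitz in $z_i(k)$ with respect to $\dd_i$, for every $k$ and $i$. Its dependence on the inputs is arbitrary. On $\Sigma$, we evaluate $F$ at the quantized states and inputs.

\begin{theorem}\label{thm:values}
Let $F$ be $\theta$-Lipschitz, let $J_0$ be the maximum of $\E F$ over the policies of $\widehat\Sigma$, and put $e:=\sqrt N\,\varepsilon\sum_k|\theta_k|$. Every policy of $\Sigma$ satisfies $\E F\le J_0+e$. The optimal policy of $\widehat\Sigma$ given by dynamic programming, when applied to $\Sigma$, satisfies $\E F\ge J_0-e$.
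\end{theorem}

\begin{proof}
Define functions of the abstract history by $J_{T_d}:=F$ and $J_k:=\max_\nu P_\nu J_{k+1}$. Here $\nu$ is appended to the history, and $P_\nu$ acts on the last state and is evaluated at $z(k)$. Averaging and maximization preserve the Lipschitz constants in earlier states. So $J_{k+1}$ is $\theta_{ki}$-Lipschitz in $z_i(k)$.

Let $\lambda_k$ be the largest slope of $J_k$ in the variable $z(k)$, over all histories. Fix a history ending in $z$ and a maximizer $\nu$ there. Let $J$ be $J_{k+1}$ as a function of $z(k+1)$, for this history and this input. For $\alpha=(j,s)$,
\[
J_k(z)-J_k(z^\alpha)\le P_\nu J(z)-P_\nu J(z^\alpha)+\theta_{kj}\Delta.
\]
Multiply by $a_\alpha$ and sum. By (R1) and \eqref{eq:gradient}, $\lambda_k\le L|\theta_k|+\rho\lambda_{k+1}$, with $\lambda_{T_d+1}:=0$. Consequently,
\begin{equation}\label{eq:lambda}
\lambda_k\le L\sum_{l\ge k}\rho^{l-k}|\theta_l|,\qquad \sum_k\lambda_k\le\frac L{1-\rho}\sum_k|\theta_k|.
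\end{equation}

Run $\Sigma$ under any policy, and let $\mathcal F_k$ be generated by the seed and $x(0),\ldots,x(k)$. Given $\mathcal F_k$, the law of $\Pi x(k+1)$ is a product measure. Move all its factors simultaneously along the curves of Assumption~\ref{as:accurate}. The derivative of the expectation of $J_{k+1}$ has absolute value at most $\sum_i\psi_i(\E|\nabla_iJ_{k+1}|^2)^{1/2}\le\sqrt N\psi\lambda_{k+1}$. Therefore
\begin{equation}\label{eq:onestep}
\big|\E[J_{k+1}\,|\,\mathcal F_k]-P_{\Pi\nu(k)}J_{k+1}(\Pi x(k))\big|\le\sqrt N\,\psi\,\lambda_{k+1}.
\end{equation}
The subtracted term is at most $J_k$, with equality under the dynamic programming policy. Summing over $k$ and using \eqref{eq:lambda} proves both claims.
\end{proof}

For an average of $1$-Lipschitz local rewards over subsystems and time, $\theta_{ki}=1/(NT_d)$ and $e=\varepsilon$. The next theorem passes from optimal values to arbitrary policies and removes the horizon.

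\begin{theorem}\label{thm:policies}
For every policy of $\widehat\Sigma$ there is a policy of $\Sigma$, depending only on the quantized states and a seed, with the following property. The two closed-loop trajectories $(x,\nu)$ and $(z,\hat\nu)$ can be realized on one probability space so that, for all $k\in\N$, $\Pi\nu(k)=\hat\nu(k)$ almost surely and
\begin{equation}\label{eq:closeness}
\Big(\frac1N\sum_{i=1}^N\big(\E\,\dd_i(\Pi x_i(k),z_i(k))\big)^2\Big)^{1/2}\le\varepsilon.
\end{equation}
Conversely, for every policy of $\Sigma$ there is a policy of $\widehat\Sigma$ with the same property.
\end{theorem}

\begin{proof}
We treat both directions together, first for a finite horizon. Let $Q$ be the law of the quantized states and inputs under the given policy. Let $\mathcal P$ be the set of such laws in the other network under random mixtures of deterministic abstract policies. It is a polytope. By Theorem~\ref{thm:values}, every $\theta$-Lipschitz $F$ satisfies
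\begin{equation}\label{eq:support}
Q(F)-\max_{Q'\in\mathcal P}Q'(F)\le\sqrt N\,\varepsilon\sum_k|\theta_k|.
\end{equation}

Let $\Theta:=\{\theta\ge0:\sum_k|\theta_k|\le1\}$. For $\theta\in\Theta$ and $K>0$, consider the following pseudometric between two abstract trajectories:
\[
c_{\theta,K}:=\sum_{k,i}\theta_{ki}\,\dd_i(z_i(k),z'_i(k))+K\,\one\{\text{the input sequences differ}\}.
\]
Let $\Gamma$ be the compact convex set of couplings of $Q$ with some element of $\mathcal P$. A function that is $1$-Lipschitz for $c_{\theta,K}$ is $\theta$-Lipschitz. Kantorovich duality and the minimax theorem, in which we may normalize $F$ to vanish at one point, give
\[
\min_{\gamma\in\Gamma}\gamma(c_{\theta,K})=\max_F\min_{Q'\in\mathcal P}\big(Q(F)-Q'(F)\big)\le\sqrt N\,\varepsilon,
\]
by \eqref{eq:support}. The left-hand objective is affine in each of $\gamma$ and $\theta$. A second use of the minimax theorem therefore provides one $\gamma_K\in\Gamma$ that satisfies this bound for all $\theta\in\Theta$. Maximizing over $\theta$ gives \eqref{eq:closeness} for every $k\le T_d$. The input sequences differ with probability at most $\sqrt N\varepsilon/K$. A limit point of $\gamma_K$ as $K\to\infty$ has both required properties.

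The deterministic infinite-horizon abstract policies form a countable product of finite sets, and so do the abstract trajectories. Extend the mixture and the coupling obtained for each $T_d$ to these compact spaces, and pass to a weakly convergent subsequence. Each finite-dimensional marginal depends continuously on the mixture, so the limits define a policy and a coupling with the stated properties. Finally, sample the unquantized trajectory of $\Sigma$ from its conditional law given the quantized one.
\end{proof}

\begin{remark}
Both policies in Theorem~\ref{thm:policies} are causal. Their joint realization only compares the two laws. It need not be built one transition at a time, and Section~\ref{sec:case} shows that in general it cannot be.
\end{remark}

The slope bound also yields guarantees that hold with high probability. For a nonempty set $\mathcal A\subseteq\hat X^{T_d}$ of state trajectories, let
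\[
\dd(z,\mathcal A):=\min_{z'\in\mathcal A}\frac1{NT_d}\sum_{k=1}^{T_d}\sum_{i=1}^N\dd_i(z_i(k),z'_i(k)).
\]

\begin{corollary}\label{cor:spec}
Let $\vartheta\in(0,1)$. Suppose that one of the networks $\Sigma$, $\widehat\Sigma$ has a policy under which its quantized trajectory lies in $\mathcal A$ with probability at least $\vartheta$. Then the other has a policy under which its quantized trajectory satisfies
\[
\dd(\cdot,\mathcal A)\le\varepsilon+\frac{2L^2}{(1-\rho)\sqrt{\vartheta NT_d}}
\]
with probability at least $1-\vartheta$.
\end{corollary}

\begin{proof}
Take $F=-\dd(\cdot,\mathcal A)$, so that $e=\varepsilon$ and $\lambda_k\le L/((1-\rho)\sqrt N\,T_d)$. In either network and under any policy, let $Z:=\sum_k(J_{k+1}-\E[J_{k+1}|\mathcal F_k])$. The conditional laws are products whose factors satisfy (R2). Hence
\[
\E Z^2\le L^2\sum_k\lambda_k^2\le s^2,\qquad s:=\frac{L^2}{(1-\rho)\sqrt{NT_d}}.
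\]
Assign the error $\varepsilon$ to $\Sigma$ and the error $0$ to $\widehat\Sigma$. Let $e_1$ be the error of the first network and $e_2$ that of the other. By \eqref{eq:onestep}, the given policy satisfies $F\le J_0+e_1+Z$. Since $F=0$ with probability at least $\vartheta$, Chebyshev's inequality gives $J_0\ge-e_1-s/\sqrt\vartheta$. In the other network, the dynamic programming policy satisfies $F\ge J_0-e_2+Z$. There, $Z\ge-s/\sqrt\vartheta$ with probability at least $1-\vartheta$.
\end{proof}

\section{Construction of Finite Markov Decision Processes}

We now verify the hypotheses for subsystems of the form
\begin{equation}\label{eq:gaussian}
x_i(k+1)=\phi_i\big(b_i(x_i(k),\nu_i(k),w_i(k))+\sigma\varsigma_i(k)\big).
\end{equation}
Here $\varsigma_i(k)$ is a standard normal vector, $\sigma>0$, and $\phi_i$ is a measurable map into $X_i$, such as a saturation or a relay.

\begin{assumption}\label{as:gaussian}
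For some $\ell\ge1$, the noise, the internal input and the internal output of each subsystem have dimension at most $\ell$. The derivative $\partial_wb_i$ exists, is bounded by $\ell$, and is $\ell$-Lipschitz in $w$. For a discretization parameter $\delta>0$ and all $x,\nu,w$,
\[
|b_i(x,\nu,w)-b_i(\Pi x,\Pi\nu,w)|\le\ell\delta,\qquad |h_i(x)-h_i(\Pi x)|\le\ell\delta.
\]
\end{assumption}

Discontinuities across cell boundaries are allowed. We omit the index $i$ where possible, and let $C$ denote constants that depend only on $\ell$ and $\sigma$. Let $\NN_m$ be the law of $\Pi\phi(m+\sigma\varsigma)$, and let $\dot\NN_m\zeta$ be its derivative with respect to $m$ in direction $\zeta$. Thus $\hat T(\cdot\,|\,z,\nu,w)=\NN_{b(z,\nu,w)}$.

\begin{lemma}\label{lem:gaussian}
Let Assumption~\ref{as:gaussian} hold and let $p=\NN_m$. Then $\chi_p(\dot\NN_m\zeta)\le|\zeta|/\sigma$ for all $\zeta$. For $|\zeta|\le\ell$,
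\begin{equation}\label{eq:taylor}
\chi_p(\NN_{m+\zeta}-p)\le C|\zeta|,\qquad \chi_p(\NN_{m+\zeta}-p-\dot\NN_m\zeta)\le C|\zeta|^2.
\end{equation}
In particular, (R3) holds for all $L\ge C$. If every $\NN_m$ satisfies the inequality in (R2), then Assumption~\ref{as:accurate} holds with $\psi=L\ell(1+\ell\|M\|)\delta/\sigma$.
\end{lemma}

\begin{proof}
Put $t=|\zeta|/\sigma$. Before quantization, the likelihood ratio of the shift by $\zeta$ is $\exp(\zeta^T\varsigma/\sigma-t^2/2)$. Its linear part $\zeta^T\varsigma/\sigma$ has second moment $t^2$. Subtracting $1$ from the ratio leaves second moment $e^{t^2}-1$, and subtracting the linear part as well leaves $e^{t^2}-1-t^2$. Quantization cannot increase $\chi_p$, which proves the three estimates. Taylor's formula for $b$ then gives (R3).

For the last claim, let $m_i$ and $\hat m_i$ be the concrete and the abstract values of $b_i$. Moving along the segment between them shows that $\NN_{m_i}$ and $\NN_{\hat m_i}$ are $(L|m_i-\hat m_i|/\sigma)$-close. With $w=Mh(x)$ and $\hat w=Mh(\Pi x)$, we have $|m_i-\hat m_i|\le\ell\delta+\ell|w_i-\hat w_i|$ and $|w-\hat w|\le\|M\|\ell\delta\sqrt N$.
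\end{proof}

\subsection{Systems without Incremental Stability}

In the first class, the noise alone provides the dissipation.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:gaussian} hold, and suppose that for all $x,x',\nu,w$,
\[
|b_i(x,\nu,w)-b_i(x',\nu,w)|\le\ell,\qquad |h_i(x)-h_i(x')|\le\ell.
\]
There are constants $\gamma_0,C_0>0$, depending only on $\ell$ and $\sigma$, with the following property. If $\|M\|\le\gamma_0$, then Theorems~\ref{thm:contraction}, \ref{thm:values} and \ref{thm:policies} and Corollary~\ref{cor:spec} apply, with the metrics $\dd_i(z,z')=\one\{z\ne z'\}$ and with $\varepsilon\le C_0\delta$.
\end{theorem}

\begin{proof}
Let any two distinct states be neighbours, and take $\|\mu\|_z:=\sum_sa_s$ and $\Delta:=1$. Then $|\nabla g|=g-\min g$, so $\Var_p(g)\le p(|\nabla g|^2)$ for every $p$. By Lemma~\ref{lem:gaussian}, Assumptions~\ref{as:regular} and \ref{as:accurate} hold with $L=C$.

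Let $\tau\in(0,1)$ be the total variation distance between two normal laws with covariance $\sigma^2I$ whose means are $\ell$ apart. Put $p=\hat T(\cdot\,|\,z,\nu,w)$ and $p'=\hat T(\cdot\,|\,s,\nu,w)$. The positive part $(p-p')_+$ is at most $p$ and has mass at most $\tau$. Hence
\[
(p-p')(g)\le(p-p')_+(g-\min g)\le\sqrt\tau\;p\big(|\nabla g|^2\big)^{1/2}.
\]
Together with Lemma~\ref{lem:gaussian}, this gives $\|\mu^+\|_p\le\sqrt\tau\,\|\mu\|_z+\ell|v|/\sigma$. Since $|\mu(h)|\le\ell\|\mu\|_z$, we obtain
\begin{align*}
\|\mu^+\|_p^2&\le\sqrt\tau\,\|\mu\|_z^2+\frac{\ell^2|v|^2}{\sigma^2(1-\sqrt\tau)}\\
&\le\frac{1+\sqrt\tau}2\|\mu\|_z^2+\frac{\ell^2}{\sigma^2(1-\sqrt\tau)}|v|^2-\frac{1-\sqrt\tau}{2\ell^2}|\mu(h)|^2.
\end{align*}
This is \eqref{eq:dissipation} with $\kappa=(1+\sqrt\tau)/2$. Condition \eqref{eq:LMI} holds when $\|M\|\le\sigma(1-\sqrt\tau)/(\sqrt2\,\ell^2)$. Since $c_M\le\|M\|$, a further reduction of the bound on $\|M\|$, depending only on $\ell$ and $\sigma$, ensures $\rho\le(1+\sqrt\kappa)/2$.
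\end{proof}

\subsection{Differentially Dissipative Systems}

We next show that a classical dissipation inequality passes to a fine abstraction, with no smallness condition on $M$. Let $X_i=[-R_i,R_i]^{n_i}$, where $R_i$ is a multiple of $\delta$. Let $\phi_i$ be the saturation onto $X_i$, and let $\Pi$ round states to $\hat X_i=X_i\cap\delta\mathbb Z^{n_i}$.

\begin{theorem}\label{thm:smooth}
In this setting, let Assumption~\ref{as:gaussian} hold. Suppose that $h_i(x)=C_{2i}x$ with $\|C_{2i}\|\le\ell$, and that the derivative of $b_i$ in $(x,w)$ is bounded by $\ell$ and is $\ell$-Lipschitz in $(x,w)$. Suppose that, for some $\kappa_0\in[0,1)$ and all $x,\nu,w,\xi,v$,
\begin{equation}\label{eq:differential}
|\partial_xb_i\,\xi+\partial_wb_i\,v|^2\le\kappa_0|\xi|^2+
\begin{bmatrix}v\\ C_{2i}\xi\end{bmatrix}^T\bar X_i\begin{bmatrix}v\\ C_{2i}\xi\end{bmatrix}.
\end{equation}
Let $M$ satisfy \eqref{eq:LMI} and $\|M\|\le\bar m$. There are $\delta_0,C_0>0$, depending only on $\ell,\sigma,\kappa_0,\bar m$, with the following property. If $\delta\le\delta_0$, then Theorems~\ref{thm:contraction}, \ref{thm:values} and \ref{thm:policies} and Corollary~\ref{cor:spec} apply, with the Euclidean metrics $\dd_i$ and with $\varepsilon\le C_0\delta$.
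\end{theorem}

\begin{proof}
Assume $\delta\le\min\{1,\sigma\}$ and put $\Delta:=\delta$. The neighbours of $z$ are the points $z\pm\delta e_l$ that lie in $\hat X$. Denote their coefficients in \eqref{eq:perturbation} by $a_{l,\pm}$, with value zero for missing neighbours, and define
\[
\|\mu\|_z^2:=\delta^2\sum_l(a_{l,+}+a_{l,-})^2.
\]
Then $|\nabla g|^2=\sum_l(D_lg)^2$, where $\delta D_lg(z)$ is the largest of $0$ and the differences $g(z)-g(z\pm\delta e_l)$. Condition (R1) follows from \eqref{eq:taylor}.

Extend $g$ to the whole lattice by composing it with the saturation. The value of $D_l$ for the extension at a point is at most $D_lg$ at the saturated point. Moreover, $\NN_m(g)=\E g(Y)$, where $Y$ is $m+\sigma\varsigma$ rounded to the lattice.

\emph{Proof of (R2).} The coordinates of $Y$ are independent, so by the Efron--Stein inequality it suffices to work in dimension one. Index the lattice by integers, and let $\pi$ be the law of $Y$. Let $y_0$ be the lattice point nearest to $m$, and assume $g(y_0)=0$. For $y>y_0$ we have $\pi(y)\le\pi(y-1)$. Since the Gaussian hazard rate is increasing, we also have
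\[
\pi([y,\infty))\le\frac{\pi(y)}{2\Phi(\delta/\sigma)-1}\le\frac{3\sigma}{2\delta}\,\pi(y),
\]
where $\Phi$ is the standard normal distribution function. For $I:=\sum_{y>y_0}\pi(y)g(y)^2$, summation by parts gives
\[
I\le\frac{3\sigma}{2\delta}\sum_{y>y_0}\pi(y)\,|g(y)^2-g(y-1)^2|
\le\frac{3\sigma}\delta\Big(\sum_{y>y_0}\pi(y)(g(y)-g(y-1))^2\Big)^{1/2}I^{1/2}.
\]
The same argument applies to the left of $y_0$. In these sums each edge is weighted by the smaller probability of its two endpoints. Charge it to the endpoint at which $g$ is larger. Each point is charged at most twice, so $\Var g(Y)\le18\sigma^2\,\E|\nabla g|^2(Y)$. By Lemma~\ref{lem:gaussian}, Assumptions~\ref{as:regular} and \ref{as:accurate} now hold with $L=C$.

\emph{Proof of the dissipation inequality.} Let $m=b(z,\nu,w)$ and $p=\NN_m$. For a vector $\zeta$, \eqref{eq:taylor} shows that
\[
\dot\NN_m\zeta=\sum_l\frac{|\zeta_l|}\delta\big(\NN_m-\NN_{m-\operatorname{sign}(\zeta_l)\delta e_l}\big)+\mu',\qquad \chi_p(\mu')\le C\delta|\zeta|.
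\]
Shifting $m$ by a lattice vector shifts $Y$ by the same vector. The sum, applied to $g$, is therefore at most $\sum_l|\zeta_l|\,p(D_lg)\le|\zeta|\,p(|\nabla g|^2)^{1/2}$. Using (R2) for $\mu'$, we get $\|\dot\NN_m\zeta\|_p\le(1+C\delta)|\zeta|$.

For a perturbation $\mu$ at $z$, put $\xi:=\sum_sa_s(z-s)$. Then $|\xi|\le\|\mu\|_z$ and $\mu(h)=C_2\xi$. By \eqref{eq:taylor} and Taylor's formula for $b$, the measure $\mu^+$ differs from $\dot\NN_m(\partial_xb\,\xi+\partial_wb\,v)$ by a measure whose $\chi_p$ is at most $C\delta^2\sum_sa_s\le C\delta\|\mu\|_z$. Consequently,
\[
\|\mu^+\|_p^2\le|\partial_xb\,\xi+\partial_wb\,v|^2+C_1\delta\big(\|\mu\|_z^2+|v|^2\big),
\]
where $C_1$ depends only on $\ell$ and $\sigma$. In view of \eqref{eq:differential}, inequality \eqref{eq:dissipation} holds with
\[
\kappa=\kappa_0+C_1\delta(1+\bar m^2\ell^2)\quad\text{and supply matrix}\quad\bar X_i+C_1\delta\,\mathsf{diag}(I,-\bar m^2I).
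\]
These supply matrices still satisfy \eqref{eq:LMI}, because $M^TM\preceq\bar m^2I$. Finally, $\rho\le(1+\sqrt{\kappa_0})/2$ for all sufficiently small $\delta$.
\end{proof}

\begin{remark}
For linear $b_i$, \eqref{eq:differential} follows from the matrix inequality in \cite[Assumption 2]{LSZ18} with $K=0$ and $\tilde M=I$. For such systems a common noise already gives mean errors of order $\delta$. Theorem~\ref{thm:smooth} adds that the finite network is itself dissipative, at a resolution independent of $N$. It also shows that one compositional theorem covers both the classical setting and that of Theorem~\ref{thm:general}.
\end{remark}

\section{Case Study}\label{sec:case}

Consider $N$ noisy relays
\begin{equation}\label{eq:relay}
x_i(k+1)=\operatorname{sign}\big(\nu_i(k)+(Mx(k))_i+\varsigma_i(k)\big),\qquad x_i(0)=1,
\end{equation}
with $X_i=[-1,1]$, standard normal noises, and finite input sets that are not quantized further. Partition $X_i$ into cells of width $2\delta$, where $1/\delta\ge2$ is an integer, and select their centres. The values $\pm1$ are then represented by $\pm(1-\delta)$. The only error of the abstraction is thus a factor $1-\delta$ in the coupling gain. We chose this example because the discretization error is so simple.

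Theorem~\ref{thm:general} applies with $\ell=2$ and $\sigma=1$. For every $M$ with $\|M\|\le\gamma_0$ and every joint input constraint, the policies of the two networks can be matched so that the expected fraction of relays with different signs is at most $C_0\delta$ at all times. This includes, with probability tending to one as $N\to\infty$, the dense random couplings
\begin{equation}\label{eq:random}
M_{ij}=\beta g_{ij}/\sqrt N\quad(i\ne j),\qquad M_{ii}=0,
\end{equation}
where the $g_{ij}$ are independent standard normal variables and $0<\beta\le\gamma_0/3$. Indeed, $\|M\|\le3\beta$ with such probability \cite[Section 7.3]{Ver18}. In contrast, the matrix $(|M_{ij}|)$ has spectral radius of order $\beta\sqrt N$, so small-gain conditions based on it fail for large $N$.

We now compare this guarantee with those obtainable from simulation functions and relations. Take $\mathsf U=\{0\}$. Call a joint realization of $x$ and $z$ \emph{stepwise} if both are adapted to a filtration $(\mathcal F_k)$ such that, given $\mathcal F_k$, each of $x(k+1)$ and $z(k+1)$ has the law prescribed by its own dynamics. The common noise of \cite{LSZ18} and the liftings of \cite{HSA17,LSZ21} produce stepwise realizations. It is well known that asymmetric random networks amplify small differences \cite{Der87}. The next theorem shows that no stepwise realization avoids this.

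\begin{theorem}\label{thm:separation}
For each $\beta>0$ there is $c_\beta>0$ with the following property. For each $\delta$ as above there is $k_0$ such that, with probability tending to one as $N\to\infty$, the matrix \eqref{eq:random} satisfies
\[
\PP\big\{\operatorname{sign}x_i(k)\ne\operatorname{sign}z_i(k)\text{ for at least }c_\beta N\text{ indices }i\big\}\ge\tfrac12
\]
for every stepwise realization and every $k\ge k_0$.
\end{theorem}

\begin{proof}
Consider $x\in\{\pm1\}^N$ and $z\in\{\pm(1-\delta)\}^N$, and let $q$ be the fraction of coordinates in which their signs differ. The number $r:=|x-z|/\sqrt N$ satisfies
\[
r^2=q(2-\delta)^2+(1-q)\delta^2\ge q+\delta^2.
\]
For $N\ge8/\delta^2$, the coordinates of $M(x-z)$ are independent centred normal variables with variance at least $\beta^2r^2/2$. Each has absolute value below $\beta r/100$ with probability at most $0.012$. There are $4^N$ pairs $(x,z)$. Hence, outside an event of probability at most $4^N2^N(0.012)^{N/2}\to0$, every pair has at least $N/2$ coordinates with $|(M(x-z))_i|\ge\beta r/100$.

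Fix a matrix with this property and with $\|M\|\le3\beta$. Each of $Mx$ and $Mz$ has at most $N/9$ coordinates outside $[-9\beta,9\beta]$. So at least $N/4$ coordinates lie in this interval for both vectors and differ by at least $\beta r/100$. It follows that
\begin{equation}\label{eq:gap}
\sum_i\big|\Phi((Mx)_i)-\Phi((Mz)_i)\big|\ge2cNr,\qquad c:=\frac{\beta\,\Phi'(9\beta)}{800}<1.
\end{equation}

Take any stepwise realization, and let $q_k,r_k$ be the above quantities at time $k$. Condition on $\mathcal F_k$, let $s_i$ be the sign of $(M(x(k)-z(k)))_i$, and consider
\[
\sum_is_i\one\{x_i(k+1)>0\}\qquad\text{and}\qquad\sum_is_i\one\{z_i(k+1)>0\}.
\]
Their difference is at most $Nq_{k+1}$. By \eqref{eq:gap}, the difference of their means is at least $2cNr_k$. Each is a sum of conditionally independent terms, however the two sums are coupled. Hoeffding's inequality, applied to each with deviation $cNr_k/2$, gives
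\[
\PP\Big\{q_{k+1}\ge c\sqrt{q_k+\delta^2}\;\Big|\;\mathcal F_k\Big\}\ge1-2e^{-c^2\delta^2N/2}.
\]
If this event occurs at $j\ge1$ consecutive steps, the resulting fraction is at least $c^2(\delta/c)^{2^{1-j}}$, whatever its initial value. Choose $k_0$ such that this exceeds $c_\beta:=c^2/2$ for $j=k_0$. For $k\ge k_0$, a union bound over the preceding $k_0$ steps gives $\PP\{q_k\ge c_\beta\}\ge1-2k_0e^{-c^2\delta^2N/2}$. This is at least $1/2$ for large $N$.
\end{proof}

For $\beta\le\gamma_0/3$ and large $N$, both results hold for the same network and the same abstraction. The two trajectory laws are within $C_0\delta$ of each other at all times, in the sense of \eqref{eq:closeness}. Yet from time $k_0$ on, every stepwise realization has an expected error of at least $c_\beta/2$ per subsystem, and this constant does not depend on $\delta$. Thus no stochastic simulation function or lifted relation can certify the accuracy that Theorem~\ref{thm:policies} establishes.

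\end{document}
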